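\documentclass[10pt]{article}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dth}{\,\mathrm{d}\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{The Structure of Monotone Nonatomic Aggregative Games:\\
Rigidity and a Sharp Sard Theorem for Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
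We ask which nonsmooth costs a monotone nonatomic aggregative game can have. Actions lie in a cube of $\R^T$, and costs are player-specific, convex and uniformly Lipschitz in the own action, and continuous in the aggregate. Starting from a dual characterization of monotonicity, we prove two structure theorems. First, if the costs are piecewise affine or positively homogeneous in the own action, the game is monotone if and only if the aggregate affects incentives only through one common monotone price. Second, for a class of players of positive measure in any monotone game, the interior actions at which the subdifferential has dimension at least $k$ for \emph{some} interior aggregate form a set of zero $(3T/2-k)$-dimensional Hausdorff measure. The dimension $\min\{T,3T/2-k\}$ is attained for all $1\le k\le T$. Thus the kinks of such a class occupy a Lebesgue null set when $T\le2$, and can fill the open cube when $T\ge3$. With arbitrary heterogeneity, the bound holds for almost every player once a null set of aggregates is discarded. Discarding it is necessary in general exactly when $T\ge2$.
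\end{abstract}

\section{Introduction}
This paper determines what monotonicity imposes on the cost functions of a nonatomic aggregative game. In particular, it measures how far the points of nondifferentiability of a player's cost can move when the aggregate changes.
\medskip

\noindent\textbf{Background.}
In a nonatomic aggregative game \cite{Sch}, each player $\theta$ of a continuum chooses $x_\theta\in\R^T$ and pays $f_\theta(x_\theta,X)$, where $X=\int x_\theta\dth$. Jacquot and Wan \cite{JW} developed a theory of these games that allows coupling constraints, infinitely many classes of players and nonsmooth convex costs. Their results on variational Wardrop equilibria (existence, uniqueness, approximation by finite-player games) rest on versions of one hypothesis: the correspondence sending an action profile to its profiles of subgradients is monotone in $L^2$. They verify it for the costs
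\begin{equation}\label{eq:pp}
f_\theta(x,X)=\ip{x}{p(X)}-u_\theta(x)+k_\theta(X),
\end{equation}
with $p$ monotone and $u_\theta$ concave \cite[Proposition 3.1]{JW}. These are called \emph{public products games} in \cite{JW2}. We have added the term $k_\theta(X)$, which has no effect on a nonatomic player's choice.
\medskip

\noindent\textbf{Motivation.}
In \eqref{eq:pp} all the kinks belong to $u_\theta$, so they stay in place when $X$ varies. Many nonsmooth models are different. A tariff may charge more for consumption above the population average. A prudent user may pay a worst-case cost over an uncertainty set that grows with congestion. One would like to apply the theory to such games, perhaps after adding a steep congestion price. So how much larger is the class of monotone games than the family \eqref{eq:pp}? Can the kinks of a monotone game move?
\medskip

\noindent\textbf{Main results.}
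We work on a cube, with costs that are convex and uniformly Lipschitz in the own action and continuous in the aggregate. Theorem~\ref{thm:dual} characterizes the monotonicity inequality between two interior aggregates by finitely many multipliers. Theorem~\ref{thm:price} deduces that every monotone game contains a common price, and that the rest of the cost obeys a mixed regularity estimate in action and aggregate. For globally Lipschitz costs on $\R^T$, Theorem~\ref{thm:whole} characterizes monotonicity by a price that is unique up to a constant.

Theorem~\ref{thm:rigid} is a converse to \cite[Proposition 3.1]{JW}. It concerns \emph{flat} costs, which include those that are piecewise affine, positively homogeneous, or of almost everywhere vanishing Hessian in the own action. In a monotone game, almost all players in any set with flat costs have the form \eqref{eq:pp}, with one monotone $p$. Nothing more is assumed on the other players.

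Theorems~\ref{thm:sard} and~\ref{thm:sharp} are the main results. Call $x$ a \emph{kink of order $k$} if the subdifferential at $x$ has dimension at least $k$. For one convex function these points form a set of dimension at most $T-k$ \cite{Zaj,AAC}. For a $T$-parameter family such as $|x-X|$, their union can be everything. Under monotonicity, the $T$ parameters count for only half: for a class of players of positive measure, the union of the interior kinks over all interior aggregates is null for the Hausdorff measure of dimension
\[
(T-k)+T/2 .
\]
The resulting dimension bound is attained for every $T$ and $k$. With a continuum of classes, the bound holds for almost every player outside a null set of aggregates. For $T\ge2$ this restriction is needed: there is a strongly monotone game in which every player has every interior action as a kink of order $T$ at some aggregate. Theorem~\ref{thm:sard} also shows that kinks cannot move smoothly. For example, a kink at the population average, present for a positive measure of players, destroys monotonicity whatever convex cost or price is added.
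\medskip

\noindent\textbf{Related work.}
Monotone games extend the stable population games of \cite{HS}. For aggregative games, monotonicity is usually obtained from sufficient conditions on a Jacobian, as in \cite{Pac}. It is known to be restrictive in multiclass traffic models \cite{MW}, where costs are linear in the own action; for differentiable costs of this kind, Theorem~\ref{thm:rigid} is an elementary computation. Harks \cite{Har} recently characterized the classes of $C^2$ resource costs that make all $n$-player splittable congestion games monotone. There the price structure and the smoothness are given, whereas we assume neither.

With one class of players, our hypothesis is the displacement monotonicity of mean field games \cite{Ahu,GMMZ} for costs depending on the mean. A known structural consequence of that condition is convexity in the individual variable \cite{GMMZ}. Couplings through finitely many moments are studied in \cite{GM}. We know of no earlier result on the union of the kink sets, or on rigidity for nonsmooth costs, in either literature.

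Several tools are borrowed. The defect of Definition~\ref{def:defect} is a variant of Vladimirov's pseudo-distance between monotone operators \cite{Vla}. That kinks cannot move smoothly is related to the fact that a monotone map jumps only in the normal direction; see \cite{AA}, also for Minty's change of variables. Lemma~\ref{lem:sard} combines the covering of singular sets by graphs \cite{Zaj} with an anisotropic version of Ferry's lemma (see the appendix of \cite{FFR}). Our two examples adapt Whitney's construction of large sets of critical values \cite{Whi} and Cesari's space-filling Sobolev maps (see \cite{MM}).
\medskip

\noindent\textbf{Structure.}
Section~\ref{sec:model} gives the model and a comparison lemma for convex functions. Section~\ref{sec:price} extracts the common price. Section~\ref{sec:flat} treats flat costs. Section~\ref{sec:kinks} proves the bound on kinks and constructs the extremal games.
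\medskip

\noindent\textbf{Notations.}
We write $\M=[0,1]^T$, $\Omega=(0,1)^T$ and $\Omega_\rho=(\rho,1-\rho)^T$. The Euclidean norm is $|\cdot|$, the canonical basis is $(e_j)$, and $d(x,E)$ is the distance to a set. Hausdorff measure and content are $\Hs^s$ and $\Hs^s_\infty$; they have the same null sets. The subdifferential in the first variable is $\partial_1$, and $\varphi'(x;v)$ is a one-sided directional derivative. For $w:\M\to\R$,
\[
\osc w=\sup_\M w-\inf_\M w,\qquad [w]=\sup_{x\ne y}\frac{|w(x)-w(y)|}{|x-y|^{1/2}} .
\]

\section{Monotone Nonatomic Aggregative Games}\label{sec:model}
\subsection{The model}
The players form the interval $\Theta=[0,1]$ with Lebesgue measure. Player $\theta$ has a cost $f_\theta:\M'\times\M\to\R$, where $\M'$ is an open convex neighborhood of $\M$. A \emph{class} is a set of players whose costs coincide on $\M^2$. The following assumption is in force throughout, except in Theorem~\ref{thm:whole}. It corresponds to Assumptions 4 and 6 of \cite{JW}, with the cube rescaled.

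\begin{assumption}[Costs]\label{ass}
The cost $f_\theta(x,X)$ is measurable in $\theta$, convex in $x$, and continuous in $X$ for each $x\in\M$. There is $B>0$ such that $|g|\le B$ for all $g\in\partial_1f_\theta(x,X)$, all $x,X\in\M$ and all $\theta$.
\end{assumption}

A \emph{profile} is a measurable map $\theta\mapsto x_\theta\in\M$. If its aggregate is $X=\int x_\theta\dth$, a \emph{subgradient profile} at it is a measurable selection $g_\theta\in\partial_1f_\theta(x_\theta,X)$.

\begin{definition}[Monotone game, \cite{JW}]
The game is \emph{monotone} if, for all profiles $(x_\theta),(y_\theta)$ and all subgradient profiles $(g_\theta),(h_\theta)$ at them,
\begin{equation}\label{eq:mono}
\int_\Theta\ip{g_\theta-h_\theta}{x_\theta-y_\theta}\dth\ge0 .
\end{equation}
It is \emph{strongly monotone} if the right side can be replaced by $\alpha\int|x_\theta-y_\theta|^2\dth$ for some $\alpha>0$.
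\end{definition}

This is a property of the costs alone. Given action sets $\mathcal X_\theta$ and a convex set $A$, a profile is feasible if $x_\theta\in\mathcal X_\theta$ almost everywhere and its aggregate lies in $A$. A feasible profile is a \emph{variational Wardrop equilibrium} (VWE) if one of its subgradient profiles satisfies $\int\ip{g_\theta}{z_\theta-x_\theta}\dth\ge0$ for all feasible $(z_\theta)$. A failure of monotonicity has a direct meaning for these equilibria.

\begin{proposition}[Multiplicity without monotonicity]
Suppose that the game is not monotone. Add to the actions a coordinate in $[0,1]$ on which no cost depends. Then there are action sets, a constraint $A$ and bounded private linear costs $\ip{s_\theta}{x}$ whose addition gives a game with two VWE of different aggregates.
\end{proposition}
\begin{proof}
Take profiles violating \eqref{eq:mono}, and let $\varepsilon_\theta$ be the integrand. With $R=4B\sqrt T$, put $\tilde x_\theta=(x_\theta,\frac12+\varepsilon_\theta/R)$ and $\tilde y_\theta=(y_\theta,\frac12)$. Choose the segments $\mathcal X_\theta=[\tilde x_\theta,\tilde y_\theta]$ and $A=[\int\tilde x,\int\tilde y]$, and $s_\theta=-h_\theta$. Then $0$ is a subgradient profile at $\tilde y$, which is therefore a VWE. At $\tilde x$ use $(g_\theta-h_\theta,0)$. For feasible $z$, the integral $\int\ip{(g_\theta-h_\theta,0)}{z_\theta-\tilde x_\theta}\dth$ is $R$ times the last coordinate of $\int z-\int\tilde x$. It is nonnegative because $\int z\in A$ and $\int\varepsilon_\theta\dth<0$.
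\end{proof}

\subsection{The defect of two convex functions}
\begin{definition}[Defect]\label{def:defect}
For convex $\varphi,\psi:\M'\to\R$, define $\delta(\varphi,\psi)\ge0$ by
\[
\delta(\varphi,\psi)^2=\sup\{\ip{g-h}{y-x}:\ x,y\in\M,\ g\in\partial\varphi(x),\ h\in\partial\psi(y)\}.
\]
For $X,Y\in\M$ and $a\in\R^T$, put $\delta_\theta(X,Y;a)=\delta\big(f_\theta(\cdot,X),\,f_\theta(\cdot,Y)+\ip a\cdot\big)$.
\end{definition}
Equivalently, $\delta^2=\sup_{x,y\in\M}\{\varphi'(x;y-x)+\psi'(y;x-y)\}$. So $\delta$ vanishes if $\varphi-\psi$ is constant on $\M$. For profiles with aggregates $X,Y\in\M$, and for any $a$, the definition gives
\begin{equation}\label{eq:suff}
\int_\Theta\ip{g_\theta-h_\theta}{x_\theta-y_\theta}\dth\ge\ip a{X-Y}-\int_\Theta\delta_\theta(X,Y;a)^2\dth .
\end{equation}
The bending of $\varphi$ along a segment is measured by
\[
b_\varphi(x,y)=-\varphi'(x;y-x)-\varphi'(y;x-y)\ge0,
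\]
which vanishes exactly when $\varphi$ is affine on $[x,y]$.

\begin{lemma}[Comparison]\label{lem:comp}
Let the subgradients of $\varphi$ and $\psi$ on $\M$ be bounded by $L$. Put $w=\varphi-\psi$ and $\delta=\delta(\varphi,\psi)$. Then:\\
(1) $[w]\le2\sqrt{2L}\,\delta$;\\
(2) $|w(y)-w(x)|\le\delta^2/s+s\,b_\varphi(x,y)+2\delta\sqrt{2Ls|x-y|}$ for all $x,y\in\M$ and $s\in(0,1]$.
\end{lemma}
\begin{proof}
Let $\alpha(t)$ and $\beta(t)$ be the right derivatives of $\varphi$ and $\psi$ along $t\mapsto x+t(y-x)$. They are nondecreasing and bounded by $L|x-y|$ in absolute value. The definition of $\delta$ gives $s(\alpha(t)-\beta(t+s))\le\delta^2$ for $0\le t<t+s\le1$. Hence
\begin{equation}\label{eq:shift}
w(y)-w(x)=\int_0^1(\alpha-\beta)\le\frac{\delta^2}s+\int_{1-s}^1\alpha-\int_0^s\beta .
\end{equation}
Thus $w(y)-w(x)\le\delta^2/s+2Ls|x-y|$, a bound that is trivially true for $s>1$ as well. Minimizing over $s>0$ and exchanging $x$ and $y$ proves (1).

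The last two terms of \eqref{eq:shift} equal
\[
\Big(\int_{1-s}^1\alpha-\int_0^s\alpha\Big)+\big(w(x+s(y-x))-w(x)\big).
\]
The first bracket is at most $s(\alpha(1-)-\alpha(0))=s\,b_\varphi(x,y)$, and (1) bounds the second. Exchanging $x$ and $y$ completes (2).
\end{proof}

\section{The Common Price of a Monotone Game}\label{sec:price}
Inequality \eqref{eq:mono} only compares profiles whose aggregates are those appearing in the costs. Since the players are nonatomic, this constraint can be dualized without a gap. For fixed $X,Y$, let
\[
\Gamma_\theta=\{(x,y,g,h):\ x,y\in\M,\ g\in\partial_1f_\theta(x,X),\ h\in\partial_1f_\theta(y,Y)\}.
\]
These sets are nonempty and compact. Their graph is measurable, being defined by countably many subgradient inequalities. Hence the maximum over $\Gamma_\theta$ of a continuous function is measurable in $\theta$ and is attained by a measurable selection \cite[Chapter 8]{AF}. In particular, $\delta_\theta$ is measurable.

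\begin{theorem}[Dual formulation of monotonicity]\label{thm:dual}
Let $X,Y\in\Omega$. Inequality \eqref{eq:mono} holds for all profiles with aggregates $X$ and $Y$ if and only if there are $a\in\R^T$ and an affine function $\ell\ge0$ on $\M$ such that $\ell(Y)=\ip a{X-Y}$ and
\begin{equation}\label{eq:dual}
\int_\Theta\max_{\Gamma_\theta}\big\{\ip{g-h-a}{y-x}-\ell(y)\big\}\dth\le0 .
\end{equation}
One can take $|a|\le2B\diam\M/d(X,\partial\M)$.
\end{theorem}
\begin{proof}
Evaluating \eqref{eq:dual} on profiles with aggregates $X$ and $Y$ gives \eqref{eq:mono}.

Conversely, let $S\subset\R^{2T+1}$ be the set of the integrals $\int(x_\theta,y_\theta,\ip{g_\theta-h_\theta}{x_\theta-y_\theta})\dth$ over all measurable selections of $\Gamma$, whatever their aggregates. By Lyapunov's theorem, $S$ is convex \cite{Aum}. So $\Psi(\xi,\eta)=\inf\{s:(\xi,\eta,s)\in S\}$ is convex on $\M^2$, and $|\Psi|\le2B\diam\M$. The hypothesis says that $\Psi(X,Y)\ge0$. Let $(a,a')$ be a subgradient of $\Psi$ at the interior point $(X,Y)$. Then
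\[
\Psi(\xi,\eta)\ge\ip a{\xi-X}+\ip{a'}{\eta-Y}=\ip a{\xi-\eta}-\ell(\eta),
\]
where $\ell(\eta)=\ip a{X-\eta}-\ip{a'}{\eta-Y}$. Selections with $x_\theta=y_\theta=\eta$ show that $\Psi(\eta,\eta)\le0$, so $\ell\ge0$. Applying the displayed inequality to a selection that attains the maxima gives \eqref{eq:dual}. Taking $\eta=Y$ and moving $\xi$ from $X$ in the direction $a$ gives the bound on $|a|$.
\end{proof}

Since $\ell$ is affine and nonnegative on $\M$,
\begin{equation}\label{eq:ell}
0\le\ell(y)\le\Big(1+\frac{|y-Y|}{d(Y,\partial\M)}\Big)\ip a{X-Y},\qquad y\in\M .
\end{equation}
The multiplier $a$ is close to an increment of one price map. Define
\[
c(X)=\int_\Theta\int_\M\nabla_xf_\theta(x,X)\,\mathrm dx\dth,\qquad v_\theta(x,X)=f_\theta(x,X)-\ip x{c(X)} .
\]
For a Lipschitz function $w$, the $j$-th coordinate of $\int_\M\nabla w$ is the difference of the means of $w$ on two opposite faces. Therefore $c$ is continuous, and
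\begin{equation}\label{eq:mean}
\Big|\int_\M\nabla w\Big|\le\sqrt T\osc w .
\end{equation}

\begin{theorem}[Regularity up to a common price]\label{thm:price}
Let the game be monotone and $\rho\in(0,\frac12)$. There are constants $C,K$, depending only on $T,B,\rho$, such that $m(X)=c(X)+KX$ is monotone on $\Omega_\rho$ and
\begin{equation}\label{eq:reg}
\int_\Theta[v_\theta(\cdot,X)-v_\theta(\cdot,Y)]^2\dth\le C\ip{m(X)-m(Y)}{X-Y},\qquad X,Y\in\Omega_\rho .
\end{equation}
\end{theorem}
\begin{proof}
For $X,Y\in\Omega_\rho$ fix $a=a(X,Y)$ as in Theorem~\ref{thm:dual}; these vectors are uniformly bounded. Write $\delta_\theta=\delta_\theta(X,Y;a)$ and
\begin{equation}\label{eq:Dw}
D=D(X,Y)=\Big(\int_\Theta\delta_\theta^2\dth\Big)^{1/2},\qquad w_\theta=f_\theta(\cdot,X)-f_\theta(\cdot,Y)-\ip a\cdot .
\end{equation}
By \eqref{eq:dual} and \eqref{eq:ell}, $D^2\le\kappa\ip a{X-Y}$ with $\kappa=1+\sqrt T/\rho$. Lemma~\ref{lem:comp} gives $[w_\theta]\le C_1\delta_\theta$, and then \eqref{eq:mean} gives $|c(X)-c(Y)-a|\le C_2D$. Consequently
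\[
D^2\le\kappa\ip{c(X)-c(Y)}{X-Y}+\tfrac12D^2+\tfrac12\kappa^2C_2^2|X-Y|^2 .
\]
With $K=\kappa C_2^2/2$, this reads
\begin{equation}\label{eq:D}
D(X,Y)^2\le2\kappa\ip{m(X)-m(Y)}{X-Y}.
\end{equation}
Finally, $v_\theta(\cdot,X)-v_\theta(\cdot,Y)=w_\theta+\ip{a-c(X)+c(Y)}\cdot$ has seminorm at most $C_1\delta_\theta+T^{1/4}C_2D$.
\end{proof}

The sufficient condition $D^2\le\ip a{X-Y}$ from \eqref{eq:suff} differs from the necessary one only by the factor $\kappa$. This factor comes from the boundary of the cube.

\begin{theorem}[Characterization on the whole space]\label{thm:whole}
Let $f_\theta:\R^T\times\R^T\to\R$ be measurable in $\theta$, and convex and $B(X)$-Lipschitz in $x$, with $B(X)$ independent of $\theta$. Define $\delta$ by a supremum over $\R^T$. Then \eqref{eq:mono} holds for all bounded profiles if and only if there is $p:\R^T\to\R^T$ with
\[
\int_\Theta\delta_\theta\big(X,Y;p(X)-p(Y)\big)^2\dth\le\ip{p(X)-p(Y)}{X-Y},\qquad X,Y\in\R^T .
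\]
The map $p$ is unique up to an additive constant.
\end{theorem}
\begin{proof}
Sufficiency is \eqref{eq:suff}. For necessity, fix $X,Y$ and apply Theorem~\ref{thm:dual}, whose proof uses no continuity in the aggregate, on $[-R,R]^T$. The multipliers $a_R$ stay bounded as $R\to\infty$. Let $a$ be a limit point. Restrict the maximum in \eqref{eq:dual} to $x,y\in[-r,r]^T$ and use \eqref{eq:ell}. Letting $R\to\infty$ and then $r\to\infty$ gives $\int\delta_\theta(X,Y;a)^2\dth\le\ip a{X-Y}$.

Whenever this integral is finite, Lemma~\ref{lem:comp} shows that $f_\theta(x,X)-f_\theta(x,Y)-\ip ax=O(|x|^{1/2})$ at infinity, for almost every $\theta$. This determines $a=a(X,Y)$ uniquely and gives $a(X,Y)=a(X,0)-a(Y,0)$. Take $p(X)=a(X,0)$.
\end{proof}

\section{Flat Costs: Rigidity}\label{sec:flat}
\begin{definition}[Flat function]
For convex $\varphi:\M'\to\R$, let $d_\varphi(x,y)$ be the infimum of $\sum_ib_\varphi(z_{i-1},z_i)^{1/2}$ over finite chains $x=z_0,\dots,z_n=y$ in $\M$. We call $\varphi$ \emph{flat} if $d_\varphi\equiv0$.
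\end{definition}

\begin{proposition}[Examples]
A convex function is flat if it is (1) piecewise affine, (2) positively homogeneous of degree one, or (3) of zero Alexandrov Hessian almost everywhere on $\M$.
\end{proposition}
\begin{proof}
In case (1), cut $[x,y]$ at its break points. In case (2), use the chain $x,0,y$.

In case (3), by Fubini's theorem, the slope $\alpha$ of $\varphi$ has zero derivative almost everywhere along almost every line parallel to an axis. Parametrize a segment of such a line by $[0,1]$ and cut it into $n$ equal parts. The sum along this chain is $\int_0^1\sqrt{q_n}$, where $q_n(t)$ is $n$ times the increase of $\alpha$ on the open part containing $t$. The functions $\sqrt{q_n}$ are bounded in $L^2$ and tend to $0$ almost everywhere, so the sum tends to $0$. Now $d_\varphi$ is a pseudometric, and it is continuous since $b_\varphi(x,y)=O(|x-y|)$. It therefore vanishes along all lines parallel to the axes, hence everywhere.
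\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\Theta'\subset\Theta$ have positive measure, and let $f_\theta(\cdot,X)$ be flat for all $\theta\in\Theta'$ and $X\in\Omega$. If the game is monotone, there is a continuous monotone map $p:\M\to\R^T$ such that, for almost every $\theta\in\Theta'$, the cost $f_\theta$ has the form \eqref{eq:pp} on $\M^2$ with $u_\theta$ concave. If $\Theta'=\Theta$, the converse holds.
\end{theorem}

The proof uses an improvement of Lemma~\ref{lem:comp} near a flat function.

\begin{lemma}\label{lem:flat}
Let $\varphi$ be flat. Let $\psi_n$ be convex, with uniformly bounded subgradients on $\M$ and $\delta_n=\delta(\varphi,\psi_n)\to0$. Then $\osc(\varphi-\psi_n)=o(\delta_n)$.
\end{lemma}
\begin{proof}
The oscillation vanishes when $\delta_n=0$, so assume $\delta_n>0$ and put $w_n=(\varphi-\psi_n)/\delta_n$. For $\varepsilon>0$, Lemma~\ref{lem:comp}(2) with $s=\delta_n/\varepsilon$ gives
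\[
\limsup_n|w_n(y)-w_n(x)|\le\varepsilon+b_\varphi(x,y)/\varepsilon .
\]
Minimize over $\varepsilon$ and sum along chains. The upper limit is then at most $2d_\varphi(x,y)=0$. The $w_n$ are equicontinuous by Lemma~\ref{lem:comp}(1), so $\osc w_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The converse follows from \eqref{eq:suff} with $a=p(X)-p(Y)$. Assume now that the game is monotone. Let $p(X)$ be the average over $\Theta'$ of $\int_\M\nabla_xf_\theta(x,X)\,\mathrm dx$, which is continuous in $X$. Put $r_\theta(x,X)=f_\theta(x,X)-\ip x{p(X)}$, and consider the pseudometric
\[
N(X,Y)=\int_{\Theta'}\osc\big(r_\theta(\cdot,X)-r_\theta(\cdot,Y)\big)\dth .
\]

Fix $X\in\Omega_\rho$ and let $Y\to X$ along a sequence, with the notation \eqref{eq:Dw}. By \eqref{eq:D}, $D\to0$. So every subsequence has a further subsequence along which $\delta_\theta\to0$ almost everywhere. The ratios $(\osc w_\theta)/\delta_\theta$, with $0/0=0$, are uniformly bounded. Along that subsequence they tend to $0$ almost everywhere on $\Theta'$, by Lemma~\ref{lem:flat}. The Cauchy--Schwarz inequality and dominated convergence give $\int_{\Theta'}\osc w_\theta\dth=o(D)$. By \eqref{eq:mean}, $|p(X)-p(Y)-a|=o(D)$. Since $\ip a{X-Y}\ge0$, we obtain, as $Y\to X$,
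\begin{equation}\label{eq:small}
N(X,Y)=o(D),\qquad\ip{p(X)-p(Y)}{X-Y}\ge-o(D)\,|X-Y| .
\end{equation}

Take a segment $X_t=X_0+tV$, $t\in[0,1]$, in $\Omega_\rho$. The function $\nu(t)=t+\ip{m(X_t)}V$ is strictly increasing, and \eqref{eq:D} gives $D(X_t,X_s)\le\sqrt{2\kappa}\,|\nu(t)-\nu(s)|$. For $s\le t$ put
\[
\Lambda[s,t]=N(X_s,X_t)+\max\{0,\ip{p(X_s)-p(X_t)}V\}.
\]
This function of intervals is subadditive. Suppose that $\Lambda[0,1]=\varepsilon(\nu(1)-\nu(0))$ with $\varepsilon>0$. Bisection yields nested intervals $[s_n,t_n]$, shrinking to a point $t$, with $\Lambda[s_n,t_n]\ge\varepsilon(\nu(t_n)-\nu(s_n))$. Splitting them at $t$ and applying \eqref{eq:small} at $X_t$ gives $\Lambda[s_n,t_n]=o(\nu(t_n)-\nu(s_n))$, a contradiction.

As $\rho$ is arbitrary, $p$ is monotone and $N$ vanishes on $\Omega^2$. Fix $X_0\in\Omega$. For almost every $\theta\in\Theta'$, the function $r_\theta(\cdot,X)-r_\theta(\cdot,X_0)$ is constant on $\M$ for all rational $X\in\Omega$. By continuity this holds for all $X\in\M$. Take $u_\theta=-r_\theta(\cdot,X_0)$.
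\end{proof}

\begin{corollary}[Risk cannot depend on the aggregate]
Let $T\ge2$. Suppose that the players of a set $\Theta'$ of positive measure have mean--standard-deviation costs $\ip x{c_\theta(X)}+\ip x{S_\theta(X)x}^{1/2}$, with $S_\theta(X)$ symmetric positive definite. If the game is monotone, then $S_\theta$ is constant for almost every $\theta\in\Theta'$.
\end{corollary}
\begin{proof}
These costs are flat, so $\ip x{S_\theta(X)x}^{1/2}-\ip x{S_\theta(Y)x}^{1/2}$ is linear on $\M$. By analyticity it is linear on the connected set $\R^T\setminus\{0\}$. Being even, it vanishes.
\end{proof}

\section{The Kinks of a Monotone Game}\label{sec:kinks}
\subsection{A Sard theorem}
For $1\le k\le T$, a convex function $\varphi$ and a set of aggregates $E\subset\Omega$, put
\[
\Sigma_k(\varphi)=\{x\in\Omega:\dim\partial\varphi(x)\ge k\},\qquad\K_k(\theta;E)=\bigcup_{X\in E}\Sigma_k(f_\theta(\cdot,X)).
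\]

\begin{theorem}[Size of the set of kinks]\label{thm:sard}
Let the game be monotone and $1\le k\le T$.\\
(1) If $\theta$ belongs to a class of positive measure, then $\Hs^{3T/2-k}(\K_k(\theta;\Omega))=0$.\\
(2) For almost every $\theta$ there is a Lebesgue null set $N_\theta\subset\Omega$ with $\Hs^{3T/2-k}(\K_k(\theta;\Omega\setminus N_\theta))=0$. If $T=1$, one can take $N_\theta=\emptyset$.\\
(3) For almost every $\theta$, the following holds. If $U\subset\Omega$ is open and $\gamma:U\to\Omega$ is $C^1$, then for almost every $X\in U$ the range of $\mathrm D\gamma(X)$ is orthogonal to $g-g'$ for all $g,g'\in\partial_1f_\theta(\gamma(X),X)$.
\end{theorem}

The functions $f_\theta(\cdot,X)$ and $v_\theta(\cdot,X)$ have the same kinks, so we work with $v_\theta$. The first lemma turns \eqref{eq:reg} into an estimate for one player.

\begin{lemma}\label{lem:lip}
Let the game be monotone and $\rho\in(0,\frac14)$. Consider the inequality
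\begin{equation}\label{eq:lip}
[v_\theta(\cdot,X)-v_\theta(\cdot,Y)]\le C\,|Z(X)-Z(Y)| .
\end{equation}
(1) If $\theta$ belongs to a class of positive measure, it holds on $\Omega_{2\rho}$ for some $C$ and some bounded injective $Z:\Omega_{2\rho}\to\R^T$. If $T=1$, this is true for almost every $\theta$.\\
(2) For almost every $\theta$, almost all of $\Omega_{2\rho}$ is covered by countably many Borel sets, on each of which it holds with $Z(X)=X$ and some $C$.
\end{lemma}
\begin{proof}
For a class of positive measure, use \eqref{eq:reg} and Minty's variable $Z(X)=X+m(X)$, which satisfies
\[
|Z(X)-Z(Y)|^2\ge|X-Y|^2+2\ip{m(X)-m(Y)}{X-Y}.
\]

In general, put $Q_{\theta,j,n}(X)=n\,[v_\theta(\cdot,X+e_j/n)-v_\theta(\cdot,X)]$ for $n>1/\rho$. By \eqref{eq:reg},
\[
\int_\Theta\|Q_{\theta,j,n}\|^2_{L^2(\Omega_{2\rho})}\dth\le Cn\int_{\Omega_{2\rho}}\big(m_j(X+e_j/n)-m_j(X)\big)\,\mathrm dX\le2C\sup|m| .
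\]
By Fatou's lemma, for almost every $\theta$ there is a subsequence along which $Q_{\theta,j,n}$ converges weakly in $L^2$ to some $Q_j$, for every $j$. Fix such a $\theta$. For $x\neq y$ in $\M$, the function
\[
\lambda(X)=\big(v_\theta(x,X)-v_\theta(y,X)\big)/|x-y|^{1/2}
\]
is continuous, and its difference quotients are dominated by $Q_{\theta,j,n}$. Testing against nonnegative smooth functions shows that $\lambda\in W^{1,2}(\Omega_{2\rho})$ and $|\partial_j\lambda|\le Q_j$.

A continuous Sobolev function on a cube satisfies $|\lambda(X)-\lambda(Y)|\le C_T|X-Y|(Q^*(X)+Q^*(Y))$ for all $X,Y$, where $Q^*$ is the Hardy--Littlewood maximal function of any majorant of $|\nabla\lambda|$ extended by zero \cite{Haj}. Use the majorant $\sum_jQ_j$, which does not depend on $x,y$, and take the supremum over $x,y$. Since $Q^*$ is finite almost everywhere, the sets $\{Q^*\le i\}$, $i\in\mathbb N$, prove (2). If $T=1$, then $|\lambda(X)-\lambda(Y)|\le|\int_X^YQ_1|$, and $Z(X)=X+\int_{1/2}^XQ_1$ completes (1).
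\end{proof}

\begin{lemma}\label{lem:sard}
Let $E\subset\R^T$ be bounded. Let $(\varphi_Z)_{Z\in E}$ be convex $L$-Lipschitz functions on $\M$ with $[\varphi_Z-\varphi_W]\le C|Z-W|$. Then $\Hs^{3T/2-k}\big(\bigcup_{Z\in E}\Sigma_k(\varphi_Z)\big)=0$.
\end{lemma}
\begin{proof}
Put $n=T-k$ and $s=n+T/2$.

\emph{Step 1: covering by graphs.} If $x\in\Sigma_k(\varphi_Z)$, the projection of $\partial\varphi_Z(x)$ on some $k$ coordinates contains a ball with rational center $q$ and rational radius $r>0$. There are countably many choices. Fix one, and write $x=(x',x'')\in\R^k\times\R^n$ accordingly. Two pairs $(x,Z)$ and $(y,W)$ with this choice satisfy
\begin{align*}
\varphi_Z(y',x'')-\varphi_Z(x',x'')&\ge\ip q{y'-x'}+r|x'-y'|,\\
\varphi_W(x',y'')-\varphi_W(y',y'')&\ge\ip q{x'-y'}+r|x'-y'| .
\end{align*}
Replace $y''$ by $x''$ in the second line, at a cost of $2L|x''-y''|$, and add:
\[
2r|x'-y'|\le C|Z-W|\,|x'-y'|^{1/2}+2L|x''-y''| .
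\]
By Young's inequality,
\begin{equation}\label{eq:graph}
|x-y|\le C_1\big(|x''-y''|+|Z-W|^2\big).
\end{equation}
Hence $x=\Phi(x'',Z)$ for a map $\Phi$ defined on a bounded set $F\subset\R^n\times\R^T$. It extends to the closure with the same inequality, so we may take $F$ compact. It remains to show that $\Hs^s_\infty(\Phi(F))=0$.

\emph{Step 2: null sets.} A \emph{box of generation} $j\ge0$ is the product of half-open dyadic cubes of side $4^{-j}$ in $\R^n$ and of side $2^{-j}$ in $\R^T$. Such a box $P$ has volume $|P|=4^{-js}$, and $\diam\Phi(F\cap P)\le C_24^{-j}$ by \eqref{eq:graph}. Every open set is a disjoint union of boxes. So $\Phi$ maps Lebesgue null subsets of $F$ to $\Hs^s$-null sets.

\emph{Step 3: density points.} Fix $i\ge1$. Call a box of generation $j$ \emph{full} if $F$ meets all its sub-boxes of generation $j+i$. By the martingale convergence theorem, the density of $F$ in the boxes around almost every point of $F$ tends to $1$. Hence the maximal full boxes cover almost all of $F$. They are disjoint, and their total volume is bounded independently of $i$.

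Let $P$ be full, of generation $j$. Cut its factor in $\R^n$ into cubes of side $2^{-i}4^{-j}$. This divides $P$ into $2^{in}$ slabs. Each slab is an array of sub-boxes of generation $j+i$, with $2^i$ of them in every direction. Two of these are joined by a chain of at most $(n+T)2^i$ adjacent sub-boxes, all of which meet $F$. By \eqref{eq:graph}, $\Phi$ varies by $O(4^{-j-i})$ at each step. The image of a slab therefore has diameter at most $C_32^{-i}4^{-j}$, and
\[
\Hs^s_\infty(\Phi(F\cap P))\le2^{in}\big(C_32^{-i}4^{-j}\big)^s=C_3^s\,2^{-iT/2}|P| .
\]
Sum over the maximal full boxes, apply Step 2 to the rest of $F$, and let $i\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sard}]
Statements (1) and (2) follow from Lemmas~\ref{lem:lip} and~\ref{lem:sard}, applied along a sequence $\rho\to0$.

For (3), let $E$ be one of the Borel sets of Lemma~\ref{lem:lip}(2). Fix an index $j$ and rationals $q$ and $r>0$. Let $F$ be the set of $X\in E\cap U$ for which some $g,g'\in\partial_1v_\theta(\gamma(X),X)$ satisfy
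\[
\ip g{\partial_j\gamma(X)}\ge q+r,\qquad\ip{g'}{\partial_j\gamma(X)}\le q-r .
\]
It is relatively closed in $E\cap U$, and it suffices to show that it is null. Suppose that $X\in F$ and $Y=X+te_j\in F$ for arbitrarily small $t\neq0$. The subgradient inequality gives
\begin{align*}
v_\theta(\gamma(Y),X)-v_\theta(\gamma(X),X)&\ge qt+r|t|-o(|t|),\\
v_\theta(\gamma(X),Y)-v_\theta(\gamma(Y),Y)&\ge-qt+r|t|-o(|t|).
\end{align*}
By \eqref{eq:lip}, the sum of the left sides is $O(|t|^{3/2})$, a contradiction. So $F$ meets each line parallel to $e_j$ in a discrete set, and it is null by Fubini's theorem.
\end{proof}

\begin{corollary}[No kink relative to the average]
Suppose that, for a positive measure of players, $f_\theta(x,X)=\varphi_\theta(x-X)+\psi_\theta(x,X)$, where both terms are convex in $x$ and $\varphi_\theta$ is not differentiable at some $z_\theta\in(-1,1)^T$. Then the game is not monotone.
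\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sard}(3) to $\gamma(X)=X+z_\theta$ on the nonempty open set $\Omega\cap(\Omega-z_\theta)$.
\end{proof}

\subsection{Construction of extremal games}
A kink can be rounded off and then reappear elsewhere. This mechanism is enough to attain the bounds above.

\begin{theorem}[Sharpness]\label{thm:sharp}
(1) For all $1\le k\le T$ there is a strongly monotone game with one class such that, for every Lebesgue null set $N$, the set $\K_k(\theta;\Omega\setminus N)$ has Hausdorff dimension $\min\{T,3T/2-k\}$. If $2k<T$, then moreover $\K_k(\theta;\Omega)=\Omega$.\\
(2) For every $T\ge2$ there is a strongly monotone game such that $\K_T(\theta;\Omega)=\Omega$ for every $\theta$.
\end{theorem}

Both games use the Huber functions on $\R^k$,
\[
H_\sigma(z)=\max_{|g|\le1}\{\ip gz-\sigma|g|^2/2\},\qquad\sigma\ge0 .
\]
They are convex, $1$-Lipschitz and continuous in $\sigma$. They are differentiable for $\sigma>0$, and $H_0=|\cdot|$. Let $x'$ denote the first $k$ coordinates of $x$, and put $\varphi_{\gamma,\sigma}(x)=H_\sigma(x'-\gamma)$.

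\begin{lemma}[Cost of moving a kink]\label{lem:huber}
Put $\Delta=|\gamma_0-\gamma_1|+|\sigma_0-\sigma_1|$. Then
\[
\delta(\varphi_{\gamma_0,\sigma_0},\varphi_{\gamma_1,\sigma_1})^2\le\omega:=\max_{0\le t\le2}\big\{\Delta t-(\sigma_0+\sigma_1)t^2/2\big\},
\]
and $\omega$ is continuous in the four parameters. If $(\gamma_t,\sigma_t)_{t\in[0,1]}$ is a Lipschitz path between them with $\sigma_t>0$, then
\[
\omega\le3\int_0^1\frac{(|\dot\gamma_t|+|\dot\sigma_t|)^2}{\sigma_t}\,\mathrm dt .
\]
\end{lemma}
\begin{proof}
If $g\in\partial H_\sigma(z)$, then $z-\sigma g$ is an outer normal to the unit ball at $g$. For $g\in\partial H_{\sigma_0}(x'-\gamma_0)$ and $h\in\partial H_{\sigma_1}(y'-\gamma_1)$, monotonicity of the normal cone gives
\[
\ip{g-h}{y'-x'}\le-\ip{g-h}{\gamma_0-\gamma_1+\sigma_0g-\sigma_1h}\le\Delta|g-h|-\tfrac12(\sigma_0+\sigma_1)|g-h|^2 .
\]
Here we used $2(\sigma_0g-\sigma_1h)=(\sigma_0+\sigma_1)(g-h)+(\sigma_0-\sigma_1)(g+h)$. This proves the first claim.

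Let $J=\int_0^1(|\dot\gamma_t|+|\dot\sigma_t|)\sigma_t^{-1/2}\,\mathrm dt$. Then $\sqrt{\sigma_t}\le\sqrt{\sigma_0}+J/2$, so $\Delta\le J(\sqrt{\sigma_0}+J/2)$. If $\sqrt{\sigma_0}\le J$, then $\omega\le2\Delta\le3J^2$. Otherwise $\omega\le\Delta^2/(2\sigma_0)\le9J^2/8$. Conclude by the Cauchy--Schwarz inequality.
\end{proof}

In both cases below the costs are
\begin{equation}\label{eq:example}
f_\theta(x,X)=\varphi_{\gamma(X-\xi_\theta),\sigma(X-\xi_\theta)}(x)+K\ip xX+|x|^2/2,
\end{equation}
with $\gamma$ and $\sigma\ge0$ continuous and $\xi_\theta$ measurable, so Assumption~\ref{ass} holds. Let $\omega_\theta(X,Y)$ be the bound of Lemma~\ref{lem:huber} for the first term at the aggregates $X$ and $Y$. The left side of \eqref{eq:mono} is at least $K|X-Y|^2-\int\omega_\theta\dth+\int|x_\theta-y_\theta|^2\dth$. The game is therefore strongly monotone as soon as
\begin{equation}\label{eq:goal}
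\int_\Theta\omega_\theta(X,Y)\dth\le K|X-Y|^2,\qquad X,Y\in\M .
\end{equation}

\paragraph{Case 1: One class.}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(1)]
Take $\xi_\theta=0$. Put $l_n=2^{-n}(1+1/n)$ and $E_0=\{\sum_{n\ge1}\varepsilon_nl_n:\varepsilon_n\in\{0,1\}\}\subset[0,2]$. We have
\[
l_n-\sum_{i>n}l_i\ge\frac{2^{-n}}{n(n+1)},\qquad2^n\sum_{i>n}l_i\to1 .
\]
So $E_0$ is a Cantor set of Lebesgue measure $1$, on which the digits $\varepsilon_n$ are independent fair bits. Let $E=(\frac14+\frac14E_0)^T\subset\Omega$. List the digits of the $T$ coordinates of $X\in E$, level by level, as $\beta_1,\beta_2,\dots$. If the lists of $X$ and $Y$ first differ at place $j$, then $|X-Y|\ge c_02^{-j/T}j^{-2}$ with $c_0>0$.

Define a strictly increasing sequence of integers by
\[
\pi(j)=j\quad\text{if }2k<T,\qquad\pi(j)=\lceil2kj/T+4k\log_2j\rceil\quad\text{if }2k\ge T .
\]
Let $\gamma(X)\in[0,1]^k$ be the point whose binary digits, listed level by level, are $\beta_j$ at place $\pi(j)$ and $0$ elsewhere. If $2k\ge T$, compose $\gamma$ with the homothety from $[0,1]^k$ onto $[\frac14,\frac34]^k$. In both cases, for $X,Y\in E$ as above,
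\[
|\gamma(X)-\gamma(Y)|\le C_12^{-\pi(j)/k}\le C_22^{-2j/T}j^{-4}\le C_3|X-Y|^2 .
\]
By Whitney's extension theorem \cite[Chapter VI]{Ste}, such a map extends to $\R^T$ with a Lipschitz derivative that vanishes on $E$. Thus $|\mathrm D\gamma(X)|\le C_4d(X,E)$. Put $\sigma(X)=d(X,E)^2$. Apply Lemma~\ref{lem:huber} to $(\gamma,\sigma+\varepsilon)$ along $[X,Y]$ and let $\varepsilon\to0$. This gives \eqref{eq:goal} with $K=3(C_4+2)^2$.

For this game,
\[
\K_k(\theta;\Omega\setminus N)=\Omega\cap\big(\gamma(E\setminus N)\times[0,1]^{T-k}\big).
\]
Let $\mu$ be the image under $\gamma$ of the normalized Lebesgue measure on $E$. The set $\gamma(E\setminus N)$ has full $\mu$-measure. If $2k<T$, then $\gamma(E)=[0,1]^k$ and $\mu$ is Lebesgue measure, which proves the claims.

If $2k\ge T$, the first $n$ levels of binary digits of $\gamma$ contain $nT/2-O(\log n)$ of the bits $\beta_j$. So every ball of radius $2^{-n}$ has $\mu$-measure at most $2^{-nT/2+O(\log n)}$. The mass distribution principle, applied to the product of $\mu$ and Lebesgue measure on $[0,1]^{T-k}$, gives dimension at least $T/2+T-k$. Theorem~\ref{thm:sard}(1) gives the reverse inequality.
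\end{proof}

\paragraph{Case 2: A continuum of classes.}
Now each player may move her kink very fast on a small set of aggregates, provided that this set varies with the player.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(2)]
Take $k=T$. Index the dyadic subcubes of $\M$ by words $w$ over an alphabet of $2^T$ letters. Let $z_w$ be the center of the cube $w$, let $|w|$ be the length of the word and $w^-$ its parent.

Since $T\ge2$, the interior of any ball supports a smooth function with values in $[0,1]$ that equals $1$ near the center and has arbitrarily small Dirichlet energy. We can therefore choose inductively, for all nonempty words, closed balls $B_w$ and such functions $\chi_w$ on them with these properties:
\begin{itemize}
\item the balls of each level are disjoint and lie in $[\frac14,\frac12]^T$;
\item $\chi_w=1$ on the balls of the children of $w$;
\item $\int|\nabla\chi_w|^2\le2^{-T|w|}$.
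\end{itemize}
Put
\[
\gamma_n=z_\emptyset+\sum_{1\le|w|\le n}(z_w-z_{w^-})\chi_w,\qquad\sigma_n=1-\sum_{1\le|w|\le n}2^{-|w|}\chi_w .
\]
These functions are smooth, $\sigma_n\ge2^{-n}$, and they converge uniformly to continuous functions $\gamma$ and $\sigma$. At a point where $\nabla\chi_w\ne0$, all the other gradients vanish and $\sigma_n\ge2^{-|w|}$. Also $|z_w-z_{w^-}|\le\sqrt T\,2^{-|w|}$. Hence $W_n=(|\mathrm D\gamma_n|+|\nabla\sigma_n|)^2/\sigma_n$ satisfies
\[
\int_{\R^T}W_n\le C\sum_{|w|\ge1}2^{-|w|}2^{-T|w|}=C,
\]
with $C$ depending only on $T$.

Let $\theta\mapsto\xi_\theta$ be uniformly distributed on $[0,\frac14]^T$. Apply Lemma~\ref{lem:huber} to $(\gamma_n,\sigma_n)$ along $[X-\xi_\theta,Y-\xi_\theta]$. The continuity of $\omega$ and Fatou's lemma give
\[
\int_\Theta\omega_\theta(X,Y)\dth\le3|X-Y|^2\liminf_n\int_0^1\!\!\int_\Theta W_n\big(X+t(Y-X)-\xi_\theta\big)\dth\,\mathrm dt\le3\cdot4^TC\,|X-Y|^2 .
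\]
This is \eqref{eq:goal}.

Finally, given $x\in\Omega$, choose a nested sequence of closed dyadic cubes containing $x$. The corresponding balls have a common point $P$, at which all the corresponding $\chi_w$ equal $1$. So $\gamma(P)=x$ and $\sigma(P)=0$. For every $\theta$, the aggregate $X=P+\xi_\theta$ lies in $\Omega$, and by \eqref{eq:example} the set $\partial_1f_\theta(x,X)$ is a ball of radius $1$.
\end{proof}

\section{Conclusion}
For flat costs, the public products games of \cite{JW} are all the monotone games. Beyond flat costs, there are strongly monotone games whose kinks depend on the aggregate, and Theorems~\ref{thm:sard} and~\ref{thm:sharp} give the largest dimension that these kinks can sweep out. Two questions remain.

Firstly, we used monotonicity on the whole cube, as in the definition and the convergence theorem of \cite{JW}. The existence and uniqueness theorems there ask for it only on feasible profiles. When action sets are low-dimensional and differ between players, this is weaker, and our results do not describe it.

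Secondly, nonsmooth comparisons with the average fall outside the monotone theory, and so do mean--standard-deviation costs with aggregate-dependent positive definite risk when $T\ge2$. A finite-player approximation theory for these games under coupling constraints needs a different hypothesis.

\end{document}
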